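# Worst-Case Polynomial Incremental Learning for Semi-Supervised Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Semi-Supervised Support Vector Machine (S³VM) uses unlabeled data at the price of a non-convex training problem. Gu, Yuan, Chen and Huang gave an incremental algorithm, IL-S³VM, with a guarantee of reaching a local minimum in finitely many steps, but without a worst-case bound on their number. We improve finite convergence to polynomial convergence for the Gaussian kernel, and for every continuous radial kernel that is positive definite in all dimensions. Our deterministic algorithm, PIL-S³VM, returns to a local minimum after each insertion or deletion. It uses a number of label changes and convex SVM adjustments that is polynomial in the sample size, the loss weights $C$ and $C^*$, and $1/C^*$. The bound holds for every dataset, dimension and bandwidth, with no assumption of separation, general position or noise. The proof perturbs the classifier $f$ along $1-f^2$, a direction that fixes all margin samples and has polynomially bounded norm on the data. Some restriction on the kernel is necessary: for the linear kernel and the polynomial kernel of any fixed degree, finding a local minimum is NP-hard.

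**CCS CONCEPTS:** Theory of computation → Semi-supervised learning; Design and analysis of algorithms.

**KEYWORDS:** Semi-Supervised Support Vector Machine, incremental learning, local minimum, worst-case complexity

## 1 INTRODUCTION

In many data mining applications, samples arrive continually and few of them are ever labeled. S³VM exploits the unlabeled ones by pushing the decision boundary away from them. Let $L$ and $U$ index the labeled and unlabeled samples, let $\phi$ be the feature map of a kernel $K$, and write $f(x)=\langle w,\phi(x)\rangle+b$. With $h(s)=\max(0,1-s)$ and $C,C^*>0$, the training problem is

$$\min_{w,b}\ F(w,b)=\frac12\|w\|^2+C\sum_{i\in L}h(y_if(x_i))+C^*\sum_{i\in U}h(|f(x_i)|).\tag{1}$$

Most algorithms for (1) seek a local solution. They include label switching [12], the concave-convex procedure (CCCP) [6], annealing [17] and gradient methods [4, 9]. General methods for Difference of Convex (DC) programs give approximate stationarity, or directional stationarity in the limit [7]. These guarantees do not say when a local minimum is reached.

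Incremental algorithms update a solution as the data change, usually by following a solution path [3]. Gu et al. [10] brought this approach to (1). Their main result [10, Theorem 4] states that IL-S³VM reaches a local minimum in finitely many steps, and their running-time estimate relies on step counts observed in experiments. Later work treats a balancing constraint [23] and annealed transductive learning [5]. We know of no worst-case polynomial bound for reaching a local minimum of (1), by either a batch or an incremental method.

The difficulty is that samples on the margin can hold the classifier almost still. Changing the label of an unlabeled sample may then gain very little, and there are exponentially many labelings. A lower bound on the smallest eigenvalue of the kernel matrix would prevent this, but Gaussian kernel matrices can be arbitrarily ill-conditioned. We show that a suitable label change always gains an inverse-polynomial amount, whatever the conditioning.

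**Contributions.** The experiments of [10] use Gaussian, linear and polynomial kernels. We determine for each whether polynomial convergence is possible.

1. For the Gaussian kernel and all its scale mixtures, PIL-S³VM reaches a local minimum after polynomially many label changes (Theorem 3). For fixed $C,C^*$ and $n$ samples, the bound is $O(n^6)$ per update and $O(n^5)$ amortized per unlabeled insertion. The total running time is also polynomial (Corollaries 1 and 2).
2. For linear and polynomial kernels, no polynomial-time algorithm finds a local minimum unless P = NP, even with fixed $C,C^*$ and bounded data (Theorem 4).

**Organization.** Section 2 describes the convex problems underlying (1), and Section 3 presents the algorithm. Section 4 states the guarantees and Section 5 concludes. All proofs are in the Appendix.

## 2 FORMULATION OF S³VM BY CONVEX INNER PROBLEMS

We first express (1) through ordinary SVMs, and then collect the facts we need about their solutions.

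Except in Theorem 4, the kernel is normalized so that $K(x,x)\le1$. We assume that $L$ always contains both classes. Put $c_j=C$ for $j\in L$ and $c_j=C^*$ for $j\in U$. Let $n$ bound the number of samples held at any time, and let $S$ satisfy

$$S\ge\max\Big\{1,\ C^*,\ \sum_jc_j\Big\}$$

at all times. For fixed $C,C^*$ we can take $S=O(n)$.

### 2.1 Convex Inner Problems

A *labeling* $y$ extends the given labels to $U$. It plays the role of the vector $\mu$ in the DC formulation of [6, 10]. Define

$$F_y(w,b)=\frac12\|w\|^2+\sum_jc_jh(y_jf(x_j)),\qquad V(y)=\min_{w,b}F_y(w,b).$$

Then $F=\min_yF_y$. We say that $y$ *agrees* with $f$ if $y_if(x_i)\ge0$ for all $i\in U$. In that case $F(w,b)=F_y(w,b)$.

### 2.2 Dual Problem and Optimality Conditions

Let $H_{jk}=K(x_j,x_k)$. The dual of minimizing $F_y$ is

$$\min_\alpha\ \mathcal W(\alpha)=\frac12\alpha^TH\alpha-y^T\alpha\quad\text{s.t.}\quad\sum_j\alpha_j=0,\quad0\le y_j\alpha_j\le c_j.\tag{2}$$

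Its optimal value is $-V(y)$. Every optimal $\alpha$ gives the unique optimal weight vector $w_y=\sum_j\alpha_j\phi(x_j)$.

The optimal bias need not be unique, so we fix a choice. Given the scores $o_j=\langle w,\phi(x_j)\rangle$, let

$$\beta_y(o)=\min\Big\{b:\sum_{j:\,y_j-o_j\le b}c_j\ \ge\sum_{j:\,y_j=1}c_j\Big\}.\tag{3}$$

The difference of the two sums is the right derivative of $F_y$ in $b$. Hence (3) is the least optimal bias for $w$. The *classifier of* $\alpha$ is $\sum_j\alpha_jK(x_j,\cdot)+\beta_y(H\alpha)$. For optimal $\alpha$, we denote this classifier by $f_y$ and its bias by $b_y$.

**Lemma 1.** *The following hold for every labeling $y$.*

*(a) $0\le V(y)\le S$, $\|w_y\|\le\sqrt S$, $|b_y|\le1+\sqrt S$, and $1+|f_y(x)|\le4\sqrt S$ for all $x$.*

*(b) If $\alpha$ is feasible and $\varepsilon$-optimal for (2), its classifier is within $2\sqrt{2\varepsilon}$ of $f_y$ at every $x$.*

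*(c) Suppose $y_if_y(x_i)>r>0$ for all $i\in U$. Then $F(w,b)\ge F(w_y,b_y)+\frac12\|w-w_y\|^2$ whenever $\|w-w_y\|+|b-b_y|\le r$.*

*(d) A local minimum of $F$ with which $y$ agrees is a global minimum of $F_y$.*

## 3 NEW INCREMENTAL LEARNING ALGORITHM

This section explains the principle behind PIL-S³VM, gives the algorithm, and compares it with earlier methods.

### 3.1 Principle of PIL-S³VM

To show that a label change helps, we need a direction that moves samples near the boundary $f=0$ and leaves those on the margin $f=\pm1$ in place. The function $1-f^2$ does this. In fact, for $f_t=f+t(1-f^2)$ and $y\in\{\pm1\}$,

$$1-yf_t=(1-yf)\big(1-t(y+f)\big).\tag{4}$$

So no sample crosses its margin while $|t|(1+|f|)\le1$, however close to the margin it starts.

The function $f^2$ need not belong to the kernel's function space. However, (1) depends on a classifier only through its norm and its values on the samples. It is therefore enough to interpolate $f^2$ on the samples with a small norm.

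**Definition 1 (Product constant).** *The product constant of a training set is the least $\rho\in[0,\infty]$ such that, for all indices $a,a'$ and all real vectors $\lambda$,*

$$\Big|\sum_j\lambda_jH_{aj}H_{a'j}\Big|\le\rho\sqrt{\lambda^TH\lambda}.\tag{5}$$

*It is infinite if no finite $\rho$ works.*

From now on $\rho$ denotes a finite upper bound for all training sets that occur. Theorem 1 will show that $\rho=\sqrt{2n}$ suffices for the Gaussian kernel. Set

$$B=(\rho+4)S^2,\qquad\delta=\frac{C^*}{4B^2}.\tag{6}$$

### 3.2 PIL-S³VM Algorithm

An *adjustment* computes, for the current labeling $y$, a classifier $\tilde f$ with $|\tilde f-f_y|\le\delta/4$. It is *exact* if $\tilde f=f_y$. Any convex SVM solver can be used, including path following [3, 13] from the previous solution. Section 4.2 gives two implementations with polynomial cost.

**Definition 2 (Violating set).** $\mathcal A=\{i\in U:\ y_i\tilde f(x_i)\le3\delta/4\}$.

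**Algorithm 1: PIL-S³VM (one update)**

**Input:** the labeling $y$, the classifier $\tilde f$, and a sample to insert or delete.
**Output:** the updated $y$ and $\tilde f$.

1. Insert or delete the sample. Give a new unlabeled sample $x$ the label $\operatorname{sign}\tilde f(x)$, breaking a tie arbitrarily.
2. Perform an adjustment and compute $\mathcal A$.
3. While $\mathcal A\ne\emptyset$:
   - choose any nonempty $J\subseteq\mathcal A$ whose samples all have the same current label;
   - reverse the labels in $J$;
   - perform an adjustment and recompute $\mathcal A$.

Running lines 2 and 3 from an arbitrary labeling initializes the algorithm. This also gives a batch method.

### 3.3 Differences Compared with Existing Algorithms

1. IL-S³VM can change $\mu$ while an earlier change is still being absorbed. PIL-S³VM finishes each adjustment first, so that $V(y)$ measures its progress. Our bounds are for this schedule, and we do not claim them for the original one.
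2. CCCP and pairwise switching change labels in both directions at once. We use one direction at a time, because opposite changes can cancel. For example, exchanging the opposite labels of two copies of a sample gains nothing.
3. Relabeling samples that lie on the boundary is an idea of Ogawa et al. [17]; see also [20]. The improvement shown there is qualitative. We bound it from below, and we also relabel samples slightly on the correct side. This keeps all unlabeled samples away from the final boundary, so approximate adjustments suffice to identify an exact local minimum.

## 4 ANALYSIS AND DISCUSSION

We bound the number of label changes, then the running time, and finally show that the kernel cannot be arbitrary.

### 4.1 Polynomial Convergence of PIL-S³VM

Call $K$ a *Gaussian mixture* if

$$K(x,x')=\int_{[0,\infty)}e^{-t\|z(x)-z(x')\|^2}\,d\nu(t)$$

for a probability measure $\nu$ and a map $z$ into a real Hilbert space. By Schoenberg's theorem [18], every continuous radial kernel with unit diagonal that is positive definite in all dimensions has this form. Examples are the Gaussian, Laplacian, Matérn and rational quadratic kernels.

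The first ingredient is a bound on the product constant that does not depend on where the samples lie.

**Theorem 1.** *For a Gaussian mixture, the product constant of any $n$ samples, distinct or not, is at most $\sqrt{2n}$.*

The proof uses the tracial Cauchy–Schwarz argument behind the Schur product bounds of Vybíral [22] and Khare [14]. Staib and Jegelka [19] bound products of Gaussian kernel functions in the space of a narrower bandwidth. Here the bandwidth must stay the same.

**Remark 1.** The order $\sqrt n$ is optimal. For the Gaussian kernel, take $x_1=0$ and $n-1$ orthogonal samples with $H_{1j}=1/2$. Let $\lambda_1=1$ and $\lambda_j=-2/(n-1)$ for $j>1$. Then $\lambda^TH\lambda=3/(n-1)$ and $\sum_j\lambda_jH_{1j}^2=1/2$.

The second ingredient turns (4) and (5) into a decrease of the objective.

**Theorem 2.** *Let $J\subseteq U$ be nonempty. Suppose its samples have a common label and satisfy $y_if_y(x_i)\le\delta$. If $y'$ is obtained by reversing their labels, then*

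$$V(y')\le V(y)-2C^*\delta|J|.$$

These two results give the main theorem.

**Theorem 3.** *From any starting labeling, an update of PIL-S³VM stops after at most*

$$N=\frac{2(\rho+4)^2S^5}{(C^*)^2}$$

*label changes and $N+1$ adjustments. For a Gaussian mixture this holds on every dataset with $\rho=\sqrt{2n}$. Moreover:*

*(a) The final labeling $y$ satisfies $y_if_y(x_i)>\delta/2$ for all $i\in U$. The point $(w_y,b_y)$ is a local minimum of (1), with*

$$F(w,b)\ge F(w_y,b_y)+\tfrac12\|w-w_y\|^2\quad\text{whenever }\|w-w_y\|+|b-b_y|\le\delta/2.$$

*(b) The output equals $f_y$ if the last adjustment is exact, and is within $\delta/4$ of $f_y$ otherwise.*

*(c) A stream of $u'$ unlabeled insertions, $l'$ labeled insertions and any number of deletions causes at most*

$$N+\frac{u'}{\delta}+\frac{2C\sqrt S\,l'}{C^*\delta}$$

*label changes in total.*

For a Gaussian mixture and fixed $C,C^*$, we have $N=O(n^6)$ and $1/\delta=O(n^5)$.

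### 4.2 Time Complexity Analysis

Even a convex SVM path can have exponentially many breakpoints [8], so we do not rely on path following for the worst-case cost of an adjustment. We use two known results instead.

- For a convex function with $\Lambda$-Lipschitz gradient on a closed convex set, $T$ accelerated projected gradient steps from any $\alpha^0$ give a feasible point with error at most $2\Lambda\|\alpha^0-\alpha^*\|^2/(T+1)^2$, where $\alpha^*$ is a minimizer [2, Theorem 4.4].
- Convex quadratic programs with rational data can be solved exactly in polynomial time [15].

**Corollary 1.** *An adjustment can be performed by $T=\lceil32n\max(C,C^*)/\delta\rceil$ accelerated steps, each with $O(n^2)$ arithmetic operations. An update therefore takes at most $(N+1)T$ steps.*

After these steps the labeling is final, and one exact solution of the convex problem (2) gives the exact local minimum. In the bit model, Gaussian kernel values must be rounded. The next result shows that rounding does no harm.

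**Corollary 2.** *Let $K$ be a Gaussian mixture, let $C,C^*,S$ be rational, and take $\rho=\lceil\sqrt{2n}\rceil$. Let $\widetilde H$ be a rational positive semidefinite matrix whose entries are within $\eta\le(\delta/(20S))^2$ of those of $H$.*

*Then PIL-S³VM computes an exact local minimum of the S³VM with kernel matrix $\widetilde H$, in time polynomial in $S$, $1/C^*$ and the input length. Its values on the samples are within $5S\sqrt\eta$ of those of a local minimum of (1).*

Such an $\widetilde H$ needs only $O(\log(n/\eta))$ bits per entry: round $H$ symmetrically to within $\eta/(2n)$ and add $(\eta/2)I$, with $\eta$ a power of two. Thus the local minimum of (1) itself is obtained to accuracy $\varepsilon$ in time polynomial also in $\log(1/\varepsilon)$. If $H$ is rational, we may take $\eta=0$.

### 4.3 Linear and Polynomial Kernels

For the kernel $(x\cdot x'+1)^p$, the classifiers are the polynomials of degree at most $p$. The case $p=1$ gives the same problem as the linear kernel.

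**Theorem 4.** *Fix an integer $p\ge1$ and rationals $C,C^*>0$. There are constants $R,c_0>0$ with the following property. Unless P = NP, no polynomial-time algorithm, given $n$ rational samples of norm at most $R$, always outputs a polynomial whose coefficients are within $c_0/n$ of those of a local minimum of (1) with kernel $(x\cdot x'+1)^p$.*

A dataset can be inserted one sample at a time, so this also excludes polynomial amortized update time. Hardness of *testing* local minimality is known for piecewise affine functions [21], and for the closely related problem of zonotope containment [16]. To pass from testing to *finding*, we use homogeneity as Ahmadi and Zhang [1] do for quadratic programs. The additional work is to realize the construction inside (1) and to control all of its local minima.

## 5 CONCLUSION

For Gaussian mixtures, a local minimum of S³VM can be maintained in worst-case polynomial time on every dataset. This replaces the finite convergence guarantee of [10] by an explicit bound, and adds an explicit neighborhood on which the solution is optimal. For linear and polynomial kernels, such a running time would imply P = NP.

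The results are theoretical, and the exponents are not meant to predict practical running times. The bounds are polynomial in $C$, $C^*$ and $1/C^*$, rather than in their bit lengths. We leave open whether this dependence can be reduced, and whether the result extends to a balancing constraint.

## APPENDIX

### A.1 Proof of Lemma 1

(a) We have $0\le V(y)\le F_y(0,0)\le S$. Every feasible $\alpha$ satisfies $y^T\alpha=\|\alpha\|_1\le S$. For an optimal $\alpha^*$, duality gives

$$\tfrac12\|w_y\|^2\le V(y)=\|\alpha^*\|_1-\tfrac12\|w_y\|^2,$$

so $\|w_y\|^2\le S$. The minimum in (3) equals some $y_j-o_j$, so $|b_y|\le1+\sqrt S$. Hence $1+|f_y(x)|\le2+2\sqrt S\le4\sqrt S$.

(b) Let $w=\sum_j\alpha_j\phi(x_j)$. Since $\mathcal W$ is quadratic and $\nabla\mathcal W(\alpha^*)^T(\alpha-\alpha^*)\ge0$,

$$\varepsilon\ge\mathcal W(\alpha)-\mathcal W(\alpha^*)\ge\tfrac12\|w-w_y\|^2.$$

The scores of $w$ and $w_y$ therefore differ by at most $\sqrt{2\varepsilon}$ at every $x$. The weighted quantile (3) satisfies

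$$|\beta_y(o)-\beta_y(o')|\le\|o-o'\|_\infty,\tag{7}$$

so the biases differ by at most the same amount.

(c) In the stated neighborhood each $f(x_i)$ changes by at most $r$. Thus $y$ agrees with $f$, and $F=F_y$ there. The function $F_y-\frac12\|w\|^2$ is jointly convex and $(w_y,b_y)$ minimizes $F_y$. It follows that $F_y(w,b)\ge V(y)+\frac12\|w-w_y\|^2$.

(d) We have $F_y\ge F$ everywhere, with equality at the given point. That point is therefore a local minimum of the convex function $F_y$. ∎

### A.2 Proof of Theorem 1

Write $z_j=z(x_j)$, $H^{(t)}_{jk}=e^{-t\|z_j-z_k\|^2}$ and $Q(t)=\lambda^TH^{(t)}\lambda$. We first show that, for $0\le s\le t$,

$$\Big|\sum_j\lambda_jH^{(t)}_{aj}H^{(s)}_{a'j}\Big|\le\sqrt{nQ(t)}.\tag{8}$$

This is immediate for $t=0$. For $t>0$, translate the points so that $tz_a+sz_{a'}=0$. Then

$$H^{(t)}_{aj}H^{(s)}_{a'j}=\theta\,e^{-(t+s)\|z_j\|^2},\qquad\theta=e^{-t\|z_a\|^2-s\|z_{a'}\|^2}\le1.$$

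Put $d_j=e^{-t\|z_j\|^2/2}$ and define

$$G_{jk}=d_jd_ke^{t\langle z_j,z_k\rangle},\qquad G'_{jk}=d_jd_ke^{-s\langle z_j,z_k\rangle}.$$

Note that $(G_{jk})^2=H^{(t)}_{jk}$ and $G'_{jj}=e^{-(t+s)\|z_j\|^2}$. Expanding the exponentials gives

$$(G\pm G')_{jk}=d_jd_k\sum_{m\ge0}\frac{t^m\pm(-s)^m}{m!}\langle z_j,z_k\rangle^m.$$

All coefficients are nonnegative, and entrywise powers of a Gram matrix are positive semidefinite. Hence $-G\preceq G'\preceq G$. In particular $G'$ vanishes on the kernel of $G$, and $G'=G^{1/2}ZG^{1/2}$ for a symmetric $Z$ of operator norm at most 1. Thus $\|Z\|_F\le\sqrt n$.

Let $D=\operatorname{diag}(\lambda)$. By Cauchy–Schwarz,

$$\Big|\sum_j\lambda_jG'_{jj}\Big|=\big|\operatorname{tr}(ZG^{1/2}DG^{1/2})\big|\le\sqrt n\,\|G^{1/2}DG^{1/2}\|_F.$$

The square of the last norm is $\operatorname{tr}(DGDG)=\sum_{j,k}\lambda_j\lambda_k(G_{jk})^2=Q(t)$. This proves (8).

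By symmetry, the left side of (8) is at most $\sqrt{n(Q(t)+Q(s))}$ for all $s,t\ge0$. Integrating and applying Jensen's inequality gives

$$\Big|\sum_j\lambda_jH_{aj}H_{a'j}\Big|\le\iint\sqrt{n(Q(t)+Q(s))}\,d\nu(t)\,d\nu(s)\le\sqrt{2n\,\lambda^TH\lambda}.\qquad∎$$

### A.3 Proof of Theorem 2

Write $(w,b,f)=(w_y,b_y,f_y)$. Let $\alpha$ be optimal for (2), and let $o=H\alpha$.

*The direction.* Expanding $o_j^2=\sum_{a,a'}\alpha_a\alpha_{a'}H_{aj}H_{a'j}$ and using (5) gives

$$\Big|\sum_j\lambda_jo_j^2\Big|\le\rho\|\alpha\|_1^2\Big\|\sum_j\lambda_j\phi(x_j)\Big\|.$$

So $\sum_j\lambda_j\phi(x_j)\mapsto\sum_j\lambda_jo_j^2$ is a well-defined linear functional of norm at most $\rho S^2$. It is represented by a vector $w_2$ with $\|w_2\|\le\rho S^2$ and $\langle w_2,\phi(x_j)\rangle=o_j^2$ for all $j$.

Put $v=-w_2-2bw$. By Lemma 1(a),

$$\|v\|\le\rho S^2+2(1+\sqrt S)\sqrt S\le B.$$

The classifier with parameters $(w_t,b_t)=(w+tv,\ b+t(1-b^2))$ equals $f_t=f+t(1-f^2)$ at every sample.

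*The cost under the old labels.* Let $\tau=4\delta=C^*/B^2$. Since $C^*\le S$, $S\ge1$ and $B\ge4S^2$, we have $\tau\le1/(16\sqrt S)$. For $|t|\le\tau$, Lemma 1(a) shows that the second factor in (4) is positive at every sample. Hence

$$h(y_jf_t(x_j))=h(y_jf(x_j))\big(1-t(y_j+f(x_j))\big),$$

which is affine in $t$. So $F_y(w_t,b_t)$ is a polynomial in $t$ on $[-\tau,\tau]$, of degree at most two. It is minimized at $t=0$, so its linear term vanishes:

$$F_y(w_t,b_t)=V(y)+\tfrac12t^2\|v\|^2\le V(y)+\tfrac12C^*\tau.\tag{9}$$

*The gain under the new labels.* Let $\sigma$ be the common label on $J$, and take $t=-\sigma\tau$. For $i\in J$, the value $m=\sigma f(x_i)$ lies in $[-4\sqrt S,\delta]$. It moves to

$$m'=\sigma f_t(x_i)=m-\tau(1-m^2).$$

This map is increasing on that interval, because $1+2\tau m\ge1/2$. Therefore $m'\le\delta-\tau(1-\delta^2)\le-\tau/2$.

Reversing the label of $i$ changes its loss by $C^*(h(-m')-h(m'))$. The function $s\mapsto h(-s)-h(s)$ is nondecreasing and equals $2s$ on $[-1,1]$. So the change is at most $-C^*\tau$. Together with (9),

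$$V(y')\le F_{y'}(w_t,b_t)\le V(y)+\tfrac12C^*\tau-C^*\tau|J|\le V(y)-2C^*\delta|J|.\qquad∎$$

### A.4 Proof of Theorem 3

Every $i\in\mathcal A$ satisfies $y_if_y(x_i)\le3\delta/4+\delta/4=\delta$. By Theorem 2, the algorithm lowers $V$ by at least $2C^*\delta$ per changed label. Since $0\le V\le S$, an update makes at most $S/(2C^*\delta)=N$ changes. Every adjustment after the first follows at least one change. Theorem 1 supplies $\rho$ for Gaussian mixtures.

At termination, $y_if_y(x_i)>3\delta/4-\delta/4=\delta/2$ for all $i\in U$. Lemma 1(c) gives (a), and (b) follows from the definition of an adjustment.

For (c), evaluate the objective after line 1 at the previous optimum $f_y$.

- A deletion does not increase $V$.
- A labeled insertion increases $V$ by at most $C(1+|f_y(x)|)\le4C\sqrt S$.
- A new unlabeled sample receives a label $\sigma$ with $\sigma f_y(x)\ge-\delta/4$. It increases $V$ by at most $C^*(1+\delta/4)\le2C^*$.

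The total decrease caused by label changes is thus at most $S+2C^*u'+4C\sqrt S\,l'$. Dividing by $2C^*\delta$ gives (c). ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* The gradient of $\mathcal W$ is $n$-Lipschitz, since $\operatorname{tr}H\le n$. Start from the previous dual vector, with value zero on any new coordinate. With $c=\max(C,C^*)$, we have $\|\alpha^0-\alpha^*\|^2\le4nc^2$. After $T$ steps the error is at most $8n^2c^2/T^2\le\delta^2/128$. Lemma 1(b) then gives $|\tilde f-f_y|\le\delta/4$.

Each step needs one product with $H$ and one projection onto the feasible set of (2). The projection and the bias (3) are computed by sorting. ∎

*Corollary 2.* In each adjustment, solve (2) exactly with $\widetilde H$ in place of $H$, obtaining $\tilde\alpha$. Use the scores $\tilde o=\widetilde H\tilde\alpha$ and the bias $\beta_y(\tilde o)$.

The two dual objectives differ by at most $\eta S^2/2$ on the feasible set. So $\tilde\alpha$ is $\eta S^2$-optimal for the true problem. Also $\|\tilde o-H\tilde\alpha\|_\infty\le\eta S$. By Lemma 1(b) and (7), at every sample

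$$|\tilde f-f_y|\le2S\sqrt{2\eta}+2\eta S\le5S\sqrt\eta\le\delta/4.$$

The bound $N$ and Theorem 3(a) use only this accuracy on the samples, so both hold. Each adjustment solves a quadratic program of polynomial size. At termination, $\tilde f$ exactly minimizes the convex inner problem for $\widetilde H$, and $y_i\tilde f(x_i)>0$ for all $i\in U$. The S³VM objective for $\widetilde H$ coincides with that convex objective near $\tilde f$, so $\tilde f$ is a local minimum. ∎

### A.6 Proof of Theorem 4

We reduce from the NP-complete problem of deciding whether a graph has a cut with more than $k$ edges [11]. Let its vertices be $1,\dots,m$ and its edge set be $E$, with $0\le k<|E|$. Constants in $O(\cdot)$ depend only on $p,C,C^*$.

The constant feature can be absorbed into $b$. We may therefore regard $F$ as a function of the polynomial $f=\sum_{|\gamma|\le p}f_\gamma x^\gamma$, with regularizer $\frac12\|f\|_*^2$, where

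$$\|f\|_*^2=\sum_{\gamma\ne0}f_\gamma^2/\mu_\gamma$$

and the $\mu_\gamma\ge1$ are the multinomial coefficients of the kernel.

**Step 1: a homogeneous function.** Let $e_0,\dots,e_m$ be the unit vectors of $\mathbb R^{m+1}$. Form two lists of vectors.

- $P$ contains $\deg(i)$ copies each of $e_i-e_0$ and $e_i+e_0$, for every vertex $i$.
- $Q$ contains $e_i-e_j$ for every edge $ij$, and $4|E|-2k$ copies of $e_0$.

Define

$$\begin{aligned}g(z)&=\sum_{a\in P}|a\cdot z|-\sum_{a\in Q}|a\cdot z|\\&=2k|z_0|+2\sum_{i\ge1}\deg(i)(|z_i|-|z_0|)_+-\sum_{ij\in E}|z_i-z_j|.\end{aligned}$$

If a cut has more than $k$ edges, its sign vector together with $z_0=1$ gives $g(z)<0$.

If no such cut exists, then $g\ge0$ everywhere. To see this, clip each $z_i$ to $[-|z_0|,|z_0|]$. This changes the edge sum by at most $\sum_i\deg(i)(|z_i|-|z_0|)_+$. The clipped edge sum is an integral of cut sizes over thresholds in that interval, so it is at most $2k|z_0|$.

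**Step 2: the samples.** Write inputs as $(t,\xi)\in\mathbb R\times\mathbb R^{m+1}$. Put

$$q(t)=\prod_{j=p+1}^{2p-1}\Big(1-\frac tj\Big),\qquad f^0(t,\xi)=1-\Big(1-\frac tp\Big)q(t),\qquad f^z=f^0+q(t)\,z\cdot\xi.$$

Then $q(0)=1$ and $q(p)>0$. The polynomial $f^0$ equals $0$ at $t=0$ and equals $1$ at $t=p,\dots,2p-1$. It equals $-1$ at $t=-1$, because $\prod_{j=p}^{2p-1}(1+1/j)=2$. Let

$$Y=\{(-1,0),(p,0)\}\cup\{(j,\xi):\ j\in\mathbb Z,\ p<j<2p,\ \xi\in\mathbb Z_{\ge0}^{m+1},\ \|\xi\|_1\le p\}.$$

On $Y$ we have $f^z=f^0\in\{\pm1\}$ for every $z$. For an integer $N_0$ chosen below, the training set consists of:

- for each $x\in Y$, $2N_0$ copies of $x$ labeled $f^0(x)$ and $N_0$ copies labeled $-f^0(x)$;
- for each $a\in P$, the two samples $\big(p,\pm a/(Cq(p))\big)$, labeled $+1$;
- for each $a\in Q$, the unlabeled sample $(0,a/C^*)$.

All samples have norm $O(1)$. The copies of $x\in Y$ contribute $N_0C\,\pi(f^0(x)f(x))$, where $\pi(s)=2h(s)+h(-s)$. This function is convex, with $\pi(1)=2$ and $\pi(s)\ge2+|s-1|$.

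**Step 3: every local minimum is some $f^z$.** Let $f$ be a local minimum. Let $z_i$ be the coefficient of the monomial $\xi_i$ in $f$. Put $r=f-f^z$ and $\varepsilon=\max_Y|r|$. We claim that every coefficient of $r$ is $O(\varepsilon)$.

Write $r=\sum_\gamma r_\gamma(t)\xi^\gamma$. A monomial $\xi^\gamma$ involves at most $p$ variables. Set the other variables to zero and apply Newton interpolation on the grid in $Y$. This gives $r_\gamma(j)=O(\varepsilon)$ at the $p-1$ integers $p<j<2p$. There are three cases.

- If $|\gamma|\ge2$, then $\deg r_\gamma\le p-2$.
- If $|\gamma|=1$, then $\deg r_\gamma\le p-1$, and also $r_\gamma(0)=0$.
- If $\gamma=0$, then $\deg r_\gamma\le p$, and also $|r_\gamma(-1)|,|r_\gamma(p)|\le\varepsilon$.

In each case, univariate interpolation at fixed nodes proves the claim.

Let $M=(m+3)^p$, which bounds the number of monomials. Then $\|r\|_*=O(\sqrt M\varepsilon)$. Samples arising from $P$ and $Q$ have at most three nonzero coordinates, so $|r|=O(\varepsilon)$ on them. There are $O(|E|)$ such samples.

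By Lemma 1(d), whose proof needs no normalization, $f$ minimizes $F_y$ for some $y$. At $f^0$ the losses on $Y$ are minimal, and the other losses total $C^*|Q|$. So $F_y(f)\le F_y(f^0)$ gives $\|f\|_*=O(\sqrt{|E|})$.

Now consider $f-\theta r$ for $0\le\theta\le1$. The total loss on $Y$ is convex in $\theta$ and falls by at least $N_0C\varepsilon$ between $\theta=0$ and $\theta=1$. Hence the right derivative of $F_y(f-\theta r)$ at $0$ is at most

$$-N_0C\varepsilon+O\big(\sqrt{M|E|}+|E|\big)\varepsilon.$$

Take $N_0$ to be a sufficiently large constant integer multiple of $M|E|$. Minimality then forces $\varepsilon=0$, and so $r=0$. The training set has polynomial size $n\ge m+1$.

**Step 4: local minima reveal the answer.** The polynomials $f^0$ and $q(t)\xi_0,\dots,q(t)\xi_m$ have disjoint sets of monomials. Put $\omega=\|q(t)\xi_0\|_*^2>0$, which depends only on $p$. Up to an additive constant, $F(f^z)$ equals

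$$\Phi(z)=\frac\omega2\|z\|^2+\sum_{a\in P}|a\cdot z|-\sum_{a\in Q}\min(C^*,|a\cdot z|).$$

A local minimum of $F$ exists, because $F=\min_yF_y$ attains its minimum. By Step 3, each local minimum is $f^z$ for a local minimum $z$ of $\Phi$.

Suppose no cut has more than $k$ edges. For $z\ne0$ and $0<\theta<1$,

$$\Phi(z)-\Phi(\theta z)\ge\frac\omega2(1-\theta^2)\|z\|^2+(1-\theta)g(z)>0.$$

So every local minimum has $z=0$.

Suppose instead that a larger cut exists. Then $\Phi$ decreases from $0$ along any direction where $g<0$, so every local minimum has $\zeta=\|z\|_\infty>0$. We bound $\zeta$ from below.

If $\zeta<C^*/2$, then $\Phi=\frac\omega2\|\cdot\|^2+g$ near $z$. Let $d_i=\operatorname{sign}z_i$ where $|z_i|=\zeta$, and $d_i=0$ elsewhere. Every vector $a$ in $P$ or $Q$ has the form $e_0$ or $e_i\pm e_j$, so $a\cdot z=0$ implies $a\cdot d=0$. Hence $g(z+\theta d)$ is affine near $\theta=0$, with integer slope. Stationarity makes $\omega\zeta\|d\|^2$ a positive integer. In all cases, therefore,

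$$\zeta\ge\min\Big\{\frac{C^*}2,\ \frac1{\omega(m+1)}\Big\}\ge\frac{3c_0}n,\qquad c_0=\frac13\min\Big\{\frac{C^*}2,\frac1\omega\Big\}.$$

The $z_i$ are coefficients of $f^z$. Knowing them to within $c_0/n$ distinguishes the two cases and decides the cut problem. ∎
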